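\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A short proof for the Hadamard decomposition of the identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hadamard decomposition represents a matrix as an element-wise product of low-rank matrices. Wertz, Vandaele and Gillis proved that matrices of ranks two and three, with ranks adding up to $R$, suffice to represent every identity matrix up to an explicit size of order $3^{R/3}$. In this paper, we prove their theorem in one paragraph, with no lemma and no induction. We label the rows by distinct words and let the $i$th matrix test whether two words have the same $i$th letter. This gives the factors directly, for all admissible sizes at once. We also recover, by a separate short argument, the optimality of the size and the ranks that attain it.
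\end{abstract}

\section{Introduction}

A low-rank decomposition writes a matrix $X\in\mathbb{R}^{m\times n}$, exactly or approximately, as $WH$ with $W\in\mathbb{R}^{m\times r}$ and $H\in\mathbb{R}^{r\times n}$. It stores $r(m+n)$ numbers and has rank at most $r$. In particular, it needs $r\geq n$ to represent the $n$-by-$n$ identity matrix $I_n$.

\paragraph*{The Hadamard Decomposition}
Much larger ranks can be reached with the element-wise product, $(A\circ B)(s,t)=A(s,t)B(s,t)$. A Hadamard decomposition of $X$ has the form
\begin{equation}\label{eq:model}
X=(W_1H_1)\circ\dots\circ(W_pH_p),
\end{equation}
where $W_i\in\mathbb{R}^{m\times r_i}$, $H_i\in\mathbb{R}^{r_i\times n}$ and $r_i\geq1$. Its \emph{budget} is $R=r_1+\dots+r_p$, and it stores $R(m+n)$ numbers. This model was studied in algebraic geometry in~\cite{fow}, and used for federated learning in~\cite{fedpara} and for data analysis in~\cite{cgm}.

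To show how expressive it is, Wertz, Vandaele and Gillis~\cite[Theorem~1]{wvg} proved that $I_n$ has a decomposition whose budget is logarithmic in $n$. Their proof solves an integer optimization problem by exchange arguments, establishes a lemma on Kronecker products of Hadamard decompositions, and applies that lemma recursively. We are not aware of another proof. In later work, \cite{gssv} treats the case $p=2$ through the face-splitting product, and \cite{facet} optimizes the number of rank-one terms in a related tensor model.

\paragraph*{Contribution and outline}
In this work, we (i)~prove the theorem of~\cite{wvg} by evaluating a single entry of~\eqref{eq:model}, (ii)~obtain the exact rank of each matrix for every admissible $n$, and (iii)~derive the optimality of the theorem, with its equality cases, from one chain of inequalities.

Section~\ref{sec:labels} contains the theorem, its complete proof and an example. Section~\ref{sec:optimal} states the optimality result, which the proof does not use. Section~\ref{sec:compare} compares our argument with earlier ones, and Section~\ref{sec:concl} concludes.

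\section{Labels for the Hadamard Decomposition}\label{sec:labels}

We write $[r]=\{1,\dots,r\}$ and, with $k$ a nonnegative integer,
\begin{equation}\label{eq:N}
N(R)=\left\{\begin{array}{cl}
3^k & \text{if } R=3k,\\
4\cdot 3^{k-1} & \text{if } R=3k+1,\\
2\cdot 3^k & \text{if } R=3k+2.
\end{array}\right.
\end{equation}
The identity matrix tests whether two indices are equal, and two words can be tested for equality one letter at a time. This observation yields the following theorem, which is \cite[Theorem~1]{wvg} with additional information on the factors.\footnote{The condition $R\geq2$ is implicit in~\cite{wvg}, since $r_i\in\{2,3\}$. For $R=1$, only $n=1$ satisfies $n\leq N(R)$, and $W_1=H_1=1$ works.}

\begin{theorem}\label{th:identity}
Let $R\geq2$ and $1\leq n\leq N(R)$. There exist $r_1,\dots,r_p\in\{2,3\}$ with sum $R$ and matrices $W_i\in\{0,1\}^{n\times r_i}$ such that
\begin{equation}\label{eq:identity}
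I_n=(W_1W_1^T)\circ\dots\circ(W_pW_p^T).
\end{equation}
\end{theorem}

\begin{proof}
Let $r_1,\dots,r_p$ be the prime factors of $N(R)$, with multiplicity. By~\eqref{eq:N}, they belong to $\{2,3\}$ and their sum is $R$. The set $[r_1]\times\dots\times[r_p]$ has $N(R)\geq n$ elements, so we can pick $n$ distinct words $c(1),\dots,c(n)$ in it. Let the $s$th row of $W_i$ have a one in position $c_i(s)$, the $i$th letter of $c(s)$, and zeros elsewhere. Then
\[
(W_iW_i^T)(s,t)=\begin{cases}1&\text{if } c_i(s)=c_i(t),\\ 0&\text{otherwise.}\end{cases}
\]
The product of these numbers over $i$ is one if $c(s)=c(t)$, that is, if $s=t$, and is zero otherwise.
\end{proof}

\subsection{Exact ranks}\label{sec:ranks}

In~\cite{wvg}, $r_i$ denotes both the inner dimension of $W_iH_i$ and its rank. The two can be made to agree by starting the list of words with
\[
c(s)=\big(\min(s,r_1),\dots,\min(s,r_p)\big)
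\]
for $s\leq\min(n,\max_i r_i)$. These words are distinct, as they differ in a position where $r_i$ is largest. Now $c_i(s)=s$ for all $s\leq\min(n,r_i)$, so the leading block of $W_iW_i^T$ of that order is an identity matrix. Since $W_i$ is $n$-by-$r_i$, we get
\[
\rank(W_iW_i^T)=\min(n,r_i).
\]
Hence every rank is exactly $r_i$ when $n\geq3$. For $n\leq2$, the $r_i$'s must in general be read as inner dimensions, because an $n$-by-$n$ matrix cannot then have rank three.

\subsection{Example}

Let $R=5$ and $n=5$, so that $N(R)=6$ and $(r_1,r_2)=(2,3)$. The words $11$, $22$, $23$, $12$, $13$ give
\[
\setlength{\arraycolsep}{3pt}
I_5=
\begin{pmatrix}
1&0&0&1&1\\ 0&1&1&0&0\\ 0&1&1&0&0\\ 1&0&0&1&1\\ 1&0&0&1&1
\end{pmatrix}
\circ
\begin{pmatrix}
1&0&0&0&0\\ 0&1&0&1&0\\ 0&0&1&0&1\\ 0&1&0&1&0\\ 0&0&1&0&1
\end{pmatrix}.
\]
The left matrix compares first letters and has rank two. The right one compares second letters and has rank three.

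\section{Optimality of the decomposition}\label{sec:optimal}

The appendix of~\cite{wvg} proves more than its theorem states: no decomposition with budget $R$ has rank above $N(R)$. So that nothing is lost, let us recover this fact as well, along with the equality cases.

\begin{theorem}\label{th:optimal}
If $X$ has a decomposition~\eqref{eq:model} with budget $R\geq2$, then $\rank(X)\leq N(R)$. If equality holds, the $r_i$'s are the prime factors of $N(R)$ with multiplicity, except that two $2$'s may be replaced by one $4$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:rank}.
\end{proof}

For $R\geq2$, the matrix $I_n$ therefore has a decomposition with budget $R$ if and only if $n\leq N(R)$. The exceptional value $4$ does occur, since the labeling works for any $r_i$'s whose product is at least $n$. Thus the condition $r_i\in\{2,3\}$ can always be met, but it is not always forced.

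\section{Comparison with previous arguments}\label{sec:compare}

\subsection{Comparison with the proof from~\cite{wvg}}

The proof in~\cite{wvg} has four ingredients:
\begin{enumerate}
\item the inequality $\rank(A\circ B)\leq\rank(A)\rank(B)$;
\item a lemma, proved in four exchange steps, that maximizes $\prod_i r_i$ for a given sum;
\item a lemma that converts a decomposition of $A$ with $p$ matrices into a decomposition of the Kronecker product $I_r\otimes A$ with $p+1$ matrices, keeping track of the ranks;
\item a recursion on this lemma, which enlarges all previous factors at each step and ends at $n=N(R)$.
\end{enumerate}
Our proof of Theorem~\ref{th:identity} uses none of them. The first two concern only optimality, as the $r_i$'s can be read off from~\eqref{eq:N}. The last two form the actual construction, and they are replaced by the inner product of two unit vectors.

Smaller sizes also need no further step. They are left implicit in~\cite{wvg}, where one can pass to a principal submatrix, although this may lower the ranks: for $R=6$, one of the two matrices has an all-one leading $3$-by-$3$ block. The choice of words in Section~\ref{sec:ranks} avoids this loss.

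For $n=N(R)$, the recursion of~\cite{wvg} produces our matrices $W_iW_i^T$, up to a common reordering of the rows and columns. That decomposition is therefore due to~\cite{wvg}; what we simplify is its description and its proof.

\subsection{Related ideas}

Distinguishing objects by the letters of a word is an old device. It appears as the complementary partitions used in~\cite{shi} to compress embedding tables. It also gives optimal families for Katona's problem on separating systems, solved in~\cite{yao,cai}, whose answer is the inverse of~\eqref{eq:N}; see~\cite{vatter}.

The largest product of positive integers with a given sum, and its maximizers, are classical and are usually found by exchanges~\cite{dijkstra,vatter}. The inequality $N(a)N(b)\leq N(a+b)$ for $a,b\geq2$ is deduced from that extremal property in~\cite{vatter}. Our appendix goes in the other direction, starting from a closed form of $N$. Bounds of a similar shape are used to count maximal independent sets~\cite{eppstein}. The expansion into rank-one terms in the appendix is standard; see, e.g., \cite[Lemma~2.4]{gssv}.

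\section{Conclusion}\label{sec:concl}

We gave a one-paragraph proof that $I_n$ has a Hadamard decomposition with budget $R$ and $r_i\in\{2,3\}$ for every $n\leq N(R)$. Any list of $n$ distinct words provides such a decomposition, with binary factors and $H_i=W_i^T$. The construction is independent of the rank maximization problem, which serves only to show that $N(R)$ cannot be improved.

\appendix

This appendix is not needed for Theorem~\ref{th:identity}. We first record two properties of $N$, and then deduce Theorem~\ref{th:optimal}.

\subsection{Closed form for the maximum size}

\begin{lemma}\label{lem:N}
For every integer $r\geq1$,
\[
r\leq N(r)=(3/2)^r\,(8/9)^{\lceil r/3\rceil},
\]
and $r=N(r)$ only for $r\in\{2,3,4\}$.
\end{lemma}
\begin{proof}
Both \eqref{eq:N} and the closed form take the values $\frac43,2,3,4$ at $r=1,2,3,4$, and both triple when $r$ increases by three. Hence they coincide. The rest follows by induction, since $r+3<3r$ for $r\geq2$.
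\end{proof}

\subsection{Upper bound on the rank}\label{app:rank}

\begin{proof}[Proof of Theorem~\ref{th:optimal}]
Expanding~\eqref{eq:model} gives
\[
X(s,t)=\sum_{c}\Big(\prod_{i=1}^p W_i(s,c_i)\Big)\Big(\prod_{i=1}^p H_i(c_i,t)\Big),
\]
where $c$ ranges over $[r_1]\times\dots\times[r_p]$. Each word contributes a matrix of rank at most one. By Lemma~\ref{lem:N}, and because $\sum_i\lceil r_i/3\rceil\geq\lceil R/3\rceil$,
\[
\rank(X)\leq\prod_{i=1}^p r_i
\leq\Big(\frac32\Big)^{R}\Big(\frac89\Big)^{\sum_i\lceil r_i/3\rceil}
\leq N(R).
\]
If $\rank(X)=N(R)$, all three inequalities are tight. Then $\prod_i r_i=N(R)$ and $r_i=N(r_i)$ for all $i$, so $r_i\in\{2,3,4\}$. Splitting each $4$ into two $2$'s thus gives the prime factorization of $N(R)$, which contains at most two $2$'s.
\end{proof}

\end{document}
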